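\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\usepackage{fullpage}

\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{rethm}{Theorem}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newtheorem*{notation}{Notation}

\title{A short proof of the capacity bounds for the\\ binary adversarial wiretap channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary reads a fraction $\rho_r\in(0,1)$ of a binary codeword and then flips at most a fraction $\rho_w\in(0,1/2)$ of its bits. Wang (2016) proved that the semantic secrecy capacity of this channel is at least $1-h(\rho_w)-\rho_r$, where $h$ is the binary entropy function, and also gave an upper bound. We give a short, self-contained proof of both bounds. For the lower bound, one application of the Chernoff bound yields both secrecy and reliability, with no list decoding and no appeal to a soft-covering lemma.
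\end{abstract}

\section{Introduction}

A code for a wiretap channel~\cite{Wyn75,CK78} has two tasks: it must deliver a message to the receiver, and it must hide that message from an eavesdropper. In the \emph{adversarial} wiretap channel~\cite{WSN16}, the eavesdropper also controls the noise. It inspects a $\rho_r$ fraction of the transmitted symbols, in positions of its choice, and uses what it has seen to corrupt up to a $\rho_w$ fraction. For the binary alphabet, Wang~\cite{Wan16} proved the following lower bound, together with an upper bound that is close to it for small $\rho_r$.

\begin{rethm}[\cite{Wan16}; see Theorem~\ref{thm:main}]
For $\rho_r\in(0,1)$ and $\rho_w\in(0,1/2)$, the semantic secrecy capacity of the binary $(\rho_r,\rho_w)$ adversarial wiretap channel is at least $1-h(\rho_w)-\rho_r$.
\end{rethm}

The original proof, and a later one using pseudolinear codes~\cite{RNBLP23,RNBP23}, develop separate tools for secrecy and for reliability, with reliability the harder part. We keep Wang's code, in which each message owns a \emph{bin} of random codewords, and replace the analysis by two observations.

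First, only codewords in \emph{other} bins can cause the wrong message to be decoded. The region they endanger is independent of the bin in use, so that bin is an i.i.d.\ sample against a fixed set, and the ordinary Chernoff bound applies. Second, this region must be small within every subcube that the adversary can single out by reading, and \emph{this follows from the estimate that gives secrecy}. That estimate says that no subcube holds much more than its share of any bin. Translates of subcubes are subcubes, so the same remains true, counting with multiplicity, when each codeword is replaced by the Hamming ball around it.

The lower bound thus reduces to one probabilistic lemma and one counting inequality. We also prove the upper bound directly, for all parameters. That argument follows the classical outline, and its simplification is a convexity lemma that replaces the evaluation of a wiretap capacity in~\cite{OU13}.

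\subsubsection*{Organization}

Section~\ref{sec:prelim} gives the definitions, the full theorem, and a comparison with earlier proofs. The upper bound is proved in Section~\ref{sec:ub} and the lower bound in Section~\ref{sec:lb}; the two can be read independently. Section~\ref{sec:conc} notes what remains unresolved here.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Setup and notation}

\begin{notation}
Logarithms and entropies are in base $2$, and strings in $\{0,1\}^n$ are added modulo $2$. Fix $\rho_r\in(0,1)$ and $\rho_w\in(0,1/2)$. Put $k=\lfloor\rho_r n\rfloor$, and let $B\subseteq\{0,1\}^n$ be the set of strings of weight at most $\rho_w n$. We use the standard estimate $\abs{B}\le 2^{h(\rho_w)n}$.

A \emph{code} $C_n$ consists of a message set $[M]=\{1,\dots,M\}$ with $M\le 2^n$, a randomized encoder from $[M]$ to $\{0,1\}^n$, and a decoder from $\{0,1\}^n$ to $[M]$. The encoder's randomness is private. The \emph{rate} of a family $(C_n)$ is $\liminf_n \frac1n\log M$. We write $\bS$ for the message, $\bX$ for its encoding, and $\bV(\mathscr S)$ for the restriction of $\bX$ to $\mathscr S\subseteq[n]$.
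\end{notation}

\begin{defn}
In the {\bf $(\rho_r,\rho_w)$ adversarial wiretap channel (AWTC)}, an adversary who knows the code selects a set $\mathscr S$ of $k$ positions, observes $\bV(\mathscr S)$, and then selects $e\in B$. Both selections may be randomized. The decoder is given $\bX+e$.
\end{defn}

\begin{defn}[Secrecy]
The {\bf equivocation} of $C_n$ is $\Delta(C_n)=\min_{\abs{\mathscr S}=k}H(\bS\mid\bV(\mathscr S))$, with $\bS$ uniform. A family of rate $R$ has {\bf weak secrecy} if $\Delta(C_n)/n\to R$. It has {\bf semantic secrecy} if
\[
\mathrm{Sem}(C_n):=\max_{P_{\bS},\ \abs{\mathscr S}=k} I(\bS;\bV(\mathscr S))\le e^{-\Omega(n)},
\]
where $P_{\bS}$ ranges over all message distributions.
\end{defn}

\begin{defn}[Reliability and capacity]
A family is {\bf reliable} if, for uniform $\bS$, the probability of a decoding error against the worst adversary tends to $0$. The {\bf weak} (respectively {\bf semantic}) {\bf secrecy capacity} is the supremum of the rates of reliable families with weak (respectively semantic) secrecy.
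\end{defn}

Here is the statement to be proved.

\begin{thm}[{\cite[Theorem 2.7]{Wan16}}]\label{thm:main}
For all $\rho_r\in(0,1)$ and $\rho_w\in(0,1/2)$, the semantic secrecy capacity $C_s$ of the $(\rho_r,\rho_w)$ AWTC satisfies
\[
\max\bigl(1-h(\rho_w)-\rho_r,\,0\bigr)\le C_s\le 1-h(\rho_w)-\rho_r-\min_{p\in[0,1]}f(p),
\]
where $f(p)=h\bigl((2\rho_w-1)p+1-\rho_w\bigr)-h(\rho_w)-\rho_r h(p)$. The weak secrecy capacity obeys the same upper bound.
\end{thm}

Besides textbook facts about entropy, including Fano's inequality, we need the Chernoff bound in the following form. If $N$ is binomial with $\E N\le\lambda$, and $0<\gamma\le1$, then
\begin{equation}\label{eq:chernoff}
\Pr[N>\E N+\gamma\lambda]\le \exp(-\gamma^2\lambda/4).
\end{equation}
(For $0\le s\le 1$ we have $\E\exp(s(N-\E N))\le\exp(\lambda(e^s-1-s))\le \exp(\lambda s^2)$. Apply Markov's inequality with $s=\gamma/2$.)

\subsection{Previous work}
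\label{sec:prev}

\noindent{\bf The original proof.} Building on the wiretap channel II~\cite{OW84} and its active variant~\cite{ALCP09}, Wang~\cite{Wan16} uses a random code divided into bins. Semantic secrecy is derived from the strong soft-covering lemma of Goldfeld, Cuff and Permuter~\cite{GCP16}. Reliability is proved by the method of Dey, Jaggi and Langberg~\cite{DJL15}, which ignores the bins. The codewords consistent with a view are cut into small blocks, and three kinds of confusion are bounded separately: with inconsistent codewords, with consistent codewords in other blocks, and within a block. All three use list-decodability, and the last also arranges each block in a square array to recover independence. None of these steps is needed below.
\medskip

\noindent{\bf Pseudolinear codes.} Ruzomberka, Nikbakht, Brinton, Love and Poor~\cite{RNBLP23} obtain the same lower bound, under maximal error, from only $O(n^2)$ random bits. They prove a soft-covering lemma for codewords with limited independence. Error correction for these codes is analyzed in~\cite{RNBP23} through a new concentration inequality for variables that have limited independence along forests. Our final summation over views is the reduction in~\cite[Lemma 4]{RNBP23}, which in turn follows Langberg~\cite{Lan08}. Our proof does not give their derandomization.
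\medskip

\noindent{\bf Oblivious adversaries.} When nothing is read, the rate $1-h(\rho_w)$ is due to Csisz\'ar and Narayan~\cite{CN88}. The simpler proofs of Langberg~\cite{Lan08} and of Guruswami and Smith~\cite{GS16} both pass through list decoding.
\medskip

\noindent{\bf Sampling arguments.} Using a Chernoff bound to satisfy exponentially many constraints at once goes back at least to Ahlswede~\cite{Ahl78}, and is a standard route to secrecy~\cite{Csi96,GCP16}. Our secrecy estimate is an elementary special case of soft covering. Drawing one message's codewords while the others are held fixed is familiar from identification codes~\cite{AD89}. What we have not found in earlier work is the combination used here, in which the secrecy estimate for the other bins gives reliability for the bin in use.
\medskip

\noindent{\bf The converse.} The reduction to memoryless channels in Section~\ref{sec:ub} is the one in~\cite{Wan16}, and the telescoping sum is a form of the converse of Csisz\'ar and K\"orner~\cite{CK78}. The resulting optimization was solved by Ozel and Ulukus~\cite[Section 5.1]{OU13}, who distinguish three parameter ranges; Wang quotes their result for $\rho_r\le1-h(\rho_w)$. Lemma~\ref{lem:convex} treats all ranges together. For the shape of $f$, and for the use of envelopes in place of auxiliary variables, see also Nair~\cite{Nai10,Nai13}.

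\section{Capacity upper bound}
\label{sec:ub}

For $r\in(0,1)$ and $w\in(0,1/2)$, let $f_{r,w}$ be the function of Theorem~\ref{thm:main} with $(r,w)$ in place of $(\rho_r,\rho_w)$, and set
\[
F(r,w)=f_{r,w}(1/2)-\min_p f_{r,w}(p).
\]
Since $f_{r,w}(1/2)=1-h(w)-r$, the bound to be proved is $F(\rho_r,\rho_w)$. In the next two lemmas $r$ and $w$ are fixed, and we write just $f$ and $F$.

\begin{lemma}\label{lem:convex}
There is a convex function $g$ on $[0,1]$ with $g\le f\le g+F$.
\end{lemma}
\begin{proof}
The function $f$ is symmetric about $1/2$, so $f'(1/2)=0$. With $q=(2w-1)p+1-w$ we have $q(1-q)=w(1-w)+(1-2w)^2p(1-p)$, and hence
\[
(\ln 2)f''(p)=\frac{r}{p(1-p)}-\frac{(1-2w)^2}{q(1-q)}
=\frac{rw(1-w)-(1-r)(1-2w)^2p(1-p)}{p(1-p)\,q(1-q)}.
\]
The numerator is positive at $0$ and decreases on $[0,1/2]$. So for some $c\in(0,1/2]$, the function $f$ is convex on $[0,c]$ and is concave, hence nondecreasing, on $[c,1/2]$. It therefore attains its minimum at some $a\in[0,c]$, is convex and nonincreasing on $[0,a]$, and is nondecreasing on $[a,1/2]$.

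Let $g$ equal $f(a)$ on $[a,1-a]$ and agree with $f$ elsewhere. Then $g$ is convex, and $0\le f-g\le f(1/2)-f(a)=F$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\bS$ and $\bX\in\{0,1\}^n$ be any finitely valued random variables. Form $\bY$ by flipping each bit of $\bX$ with probability $w$, and form $\bZ$ by erasing each bit of $\bX$ with probability $1-r$, all flips and erasures being independent of each other and of $(\bS,\bX)$. Then
\[
H(\bS\mid\bZ)-H(\bS\mid\bY)\le nF.
\]
\end{lemma}
\begin{proof}
First let $n=1$. If $\Pr[\bX=1]=p$, then $I(\bX;\bY)-I(\bX;\bZ)=f(p)$. Also $I(\bS;\bY)=I(\bX;\bY)-I(\bX;\bY\mid\bS)$, and likewise for $\bZ$. With $P=\Pr[\bX=1\mid\bS]$, Lemma~\ref{lem:convex} and Jensen's inequality give
\[
H(\bS\mid\bZ)-H(\bS\mid\bY)=f(\E P)-\E f(P)\le F+g(\E P)-\E g(P)\le F.
\]

For general $n$, change $\bZ$ into $\bY$ one coordinate at a time. Let $\bW_i$ denote the tuple $(\bY_1,\dots,\bY_{i-1},\bZ_{i+1},\dots,\bZ_n)$. Then
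\[
H(\bS\mid\bZ)-H(\bS\mid\bY)=\sum_{i=1}^n\bigl[H(\bS\mid\bW_i,\bZ_i)-H(\bS\mid\bW_i,\bY_i)\bigr].
\]
The noise in coordinate $i$ is independent of $(\bS,\bX,\bW_i)$. So the case $n=1$ applies conditionally on each value of $\bW_i$, and every term is at most $F$.
\end{proof}

\begin{cor}\label{cor:upper}
A reliable family for the $(\rho_r,\rho_w)$ AWTC with weak or semantic secrecy has rate $R\le F(\rho_r,\rho_w)$.
\end{cor}
\begin{proof}
Let $\bS$ be uniform. Either kind of secrecy gives $\Delta(C_n)\ge Rn-o(n)$. Fix $0<r<\rho_r$ and $0<w<\rho_w$, and take $\bY,\bZ$ as in Lemma~\ref{lem:gap}.

With probability $1-o(1)$ the flip pattern lies in $B$, and an adversary can sample this pattern and apply it whenever it does. The decoder therefore recovers $\bS$ from $\bY$ with probability $1-o(1)$, so $H(\bS\mid\bY)=o(n)$ by Fano's inequality. The set of unerased positions is independent of $(\bS,\bX)$, and with probability $1-o(1)$ it is contained in a set of size $k$. Hence $H(\bS\mid\bZ)\ge(1-o(1))\Delta(C_n)\ge Rn-o(n)$.

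Lemma~\ref{lem:gap} now gives $R\le F(r,w)$. Since $f_{r,w}(p)$ is jointly continuous and $p$ ranges over a compact set, $F$ is continuous. Let $(r,w)\to(\rho_r,\rho_w)$.
\end{proof}

\section{Capacity lower bound}
\label{sec:lb}

A code with one message has rate $0$, so we may assume that $1-h(\rho_w)-\rho_r>0$. Take any $\epsilon>0$ with $R:=1-h(\rho_w)-\rho_r-4\epsilon>0$, and set
\[
\gamma=2^{-\epsilon n},\qquad M=\lceil 2^{Rn}\rceil,\qquad K=\lceil 2^k\gamma^{-3}\rceil.
\]
The analysis uses only the following consequences of this choice:
\begin{equation}\label{eq:params}
M\le 2^n,\qquad K2^{-k}\ge\gamma^{-3},\qquad MK\abs{B}\le4\gamma\,2^n.
\end{equation}

Draw codewords $x_{m,j}\in\{0,1\}^n$, for $m\in[M]$ and $j\in[K]$, independently and uniformly. To send $m$, the encoder transmits $x_{m,j}$ for a uniformly random $j$. The decoder finds a codeword nearest to the received word, breaking ties arbitrarily, and outputs its first index.

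Let $\mu$ be the uniform distribution on $\{0,1\}^n$, and define
\[
\mu_m(T)=\frac{\#\{j: x_{m,j}\in T\}}{K},\qquad\qquad
D_m=\bigcup_{m'\ne m}\ \bigcup_{j\in[K]}(x_{m',j}+B).
\]
Thus $\mu_m$ is the distribution of the encoding of $m$, and $D_m$ is the set of words within distance $\rho_w n$ of a codeword of another message.

By a \emph{subcube} we mean a subset of $\{0,1\}^n$ obtained by fixing exactly $k$ coordinates. There are at most $3^n$ subcubes, each has $\mu$-measure $2^{-k}$, and every translate of a subcube is a subcube.

\begin{lemma}\label{lem:sample}
With probability $1-o(1)$ over the choice of the code, the inequality
\begin{equation}\label{eq:sample}
\mu_m(T)\le\mu(T)+\gamma2^{-k}
\end{equation}
holds for every message $m$ and every set $T$ of the form $Q$ or $Q\cap(D_m+e)$, where $Q$ is a subcube and $e\in B$.
\end{lemma}
\begin{proof}
Fix $m$, $Q$, $e$ and one of the two forms, and condition on the codewords of all messages other than $m$. This determines $T$, while $x_{m,1},\dots,x_{m,K}$ remain independent and uniform. So $K\mu_m(T)$ is binomial with mean $K\mu(T)\le K2^{-k}$. By~\eqref{eq:chernoff} with $\lambda=K2^{-k}\ge\gamma^{-3}$, inequality~\eqref{eq:sample} fails with probability at most $\exp(-2^{\epsilon n}/4)$. A union bound over the at most $2\cdot 2^n\cdot3^n\cdot2^n$ choices completes the proof.
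\end{proof}

From now on, fix a code satisfying the conclusion of Lemma~\ref{lem:sample}. We make no further use of how it was chosen.

\subsection{Secrecy}

\begin{lemma}\label{lem:secrecy}
The code has $\mathrm{Sem}(C_n)\le\log(1+\gamma)\le2\gamma$.
\end{lemma}
\begin{proof}
Fix any message distribution and any $\mathscr S$ of size $k$, and write $\bV=\bV(\mathscr S)$. Each value of $\bV$ corresponds to a subcube $Q$. Given $\bS=m$, that value has probability $\mu_m(Q)\le(1+\gamma)2^{-k}$ by~\eqref{eq:sample}. Hence $H(\bV\mid\bS)\ge k-\log(1+\gamma)$, while $H(\bV)\le k$.
\end{proof}

\subsection{Reliability}

\begin{lemma}\label{lem:reliability}
For every message $m$ and every adversary, the probability of a decoding error when $m$ is sent is at most $9\gamma$.
\end{lemma}
\begin{proof}
Let $Q$ be a subcube and let $e\in B$. Every point of $Q\cap(D_m+e)$ can be written as $x_{m',j}+b+e$, where $m'\ne m$, $b\in B$, and $x_{m',j}$ lies in the subcube $Q+b+e$. Applying~\eqref{eq:sample} to these subcubes, and then~\eqref{eq:params}, we get
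\[
\abs{Q\cap(D_m+e)}\le\sum_{b\in B}\sum_{m'\ne m}K\mu_{m'}(Q+b+e)\le\abs{B}MK\cdot2\cdot2^{-k}\le8\gamma\,2^{n-k}.
\]
Applying~\eqref{eq:sample} to the set $Q\cap(D_m+e)$ itself now gives
\begin{equation}\label{eq:bad}
\mu_m\bigl(Q\cap(D_m+e)\bigr)\le9\gamma\,2^{-k}.
\end{equation}

By conditioning on its random choices, we may assume the adversary is deterministic. Its possible views then partition $\{0,1\}^n$ into $2^k$ subcubes $Q$, and it adds a fixed $e_Q\in B$ whenever $\bX\in Q$. The received word $\bX+e_Q$ is within distance $\rho_w n$ of a codeword of $m$, so the decoder can err only if this word lies in $D_m$. By~\eqref{eq:bad}, this happens with probability
\[
\sum_Q\mu_m\bigl(Q\cap(D_m+e_Q)\bigr)\le9\gamma.\qedhere
\]
\end{proof}

The three lemmas together give the following.

\begin{thm}\label{thm:lower}
Let $\rho_r\in(0,1)$, $\rho_w\in(0,1/2)$ and $\epsilon>0$ satisfy $R=1-h(\rho_w)-\rho_r-4\epsilon>0$. For all large $n$ there is a code for the $(\rho_r,\rho_w)$ AWTC with $\lceil2^{Rn}\rceil$ messages, with $\mathrm{Sem}(C_n)\le2\cdot2^{-\epsilon n}$, and with error probability at most $9\cdot2^{-\epsilon n}$ for every message and every adversary.
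\end{thm}

Letting $\epsilon\to0$ gives the lower bound of Theorem~\ref{thm:main}. With Corollary~\ref{cor:upper}, the proof of that theorem is complete. The two remarks below are not needed for it.

\begin{rmk}[Stronger adversaries]
Lemma~\ref{lem:reliability} holds message by message, so the code stays reliable if the adversary is told $m$. Lemmas~\ref{lem:secrecy} and~\ref{lem:reliability} also hold when the $k$ positions are read adaptively: once the adversary's coins are fixed, its views still partition $\{0,1\}^n$ into $2^k$ subcubes.
\end{rmk}

\begin{rmk}[Recovering the codeword]
On the way to the main theorem, Wang shows that a random code of rate $R'$ with $\rho_r<R'<1-h(\rho_w)$, suitably close to the upper end, allows recovery of a uniformly chosen \emph{codeword}~\cite[Theorem 4.7]{Wan16}. This also follows from the argument above, for every $R'$ in that interval. Index the codewords by $\{0,1\}^\ell$, where $\ell=\lceil R'n\rceil$. For each $i\in[\ell]$, regard the $i$th bit of the index as the message and the other bits as the encoder's randomness. Then $M=2$ and $K=2^{\ell-1}$ satisfy~\eqref{eq:params} for small $\epsilon$ and large $n$, and the union bound in Lemma~\ref{lem:sample} absorbs the $\ell$ choices of $i$. By Lemma~\ref{lem:reliability}, the nearest codeword has the wrong index with probability at most $9\ell\gamma$. A separating family of $O(n)$ bipartitions is used similarly in~\cite{RNBP23}.
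\end{rmk}

\section{Conclusion}
\label{sec:conc}

Secrecy and reliability at all positive rates below $1-h(\rho_w)-\rho_r$ both follow from the single sampling inequality~\eqref{eq:sample}. Two questions raised in~\cite{Wan16} are not answered here.
\medskip

\noindent{\bf Exact capacity.} The gap in Theorem~\ref{thm:main} is unchanged. For memoryless noise, the upper bound is attained by letting the encoder add noise of its own~\cite{OU13}. It would be interesting to know how far the sampling argument extends to such encoders.
\medskip

\noindent{\bf Explicit constructions.} Any code satisfying~\eqref{eq:params} and the conclusion of Lemma~\ref{lem:sample} will do, but our proof provides neither an explicit such code nor an efficient decoder.

\end{document}
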